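# Unstable Gradient Methods Generalize on Separable Data and Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalization of unregularized gradient methods on separable data is usually explained either by their bias towards large margins or by their stability on smooth losses. We show that it persists when both explanations fail. For every convex self-bounded objective, with no smoothness assumption, the last iterate of gradient descent attains the fast rate known in the smooth case, at step sizes that do not shrink with the sample size. This holds although deleting one example can move the output by a constant, and although predictors of nearly maximal margin can be useless.

We also determine when the phenomenon ends. Consider adversarial training with the logistic loss, arbitrary perturbation sets and robust margin $\gamma$. With step size $\eta=O(\gamma^2)$, gradient descent never overfits and reaches the minimax error $O(1/\gamma^2n)$. With larger steps it can fit the sample and misclassify half of the population for a training time of $\exp(\Theta(\sqrt\eta/\gamma))$, and no longer. The same threshold holds for multi-pass SGD, up to logarithmic factors. The upper bounds tolerate inexact gradients and extend to wide ReLU networks.

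## 1 Introduction

Gradient descent (GD) on a linearly separable sample drives the training loss to zero and the norm of its iterates to infinity, and yet it generalizes. One explanation is implicit bias. The iterates converge in direction to the max-margin predictor (Soudry et al., 2018), and their margins at finite times give test error $\widetilde O(1/\gamma^2T+1/\gamma^2n)$ after $T$ steps on $n$ examples with margin $\gamma$ (Shamir, 2021).

Schliserman and Koren (2022) gave a second explanation, which applies to general convex objectives. If the loss is smooth and *self-bounded*, meaning $\|\nabla f\|\lesssim f$, then deleting an example moves the output of GD, on average, by at most the cumulative training loss divided by $n$. Their later bounds for linear models drop self-boundedness and keep smoothness (Schliserman and Koren, 2023, 2025).

Smoothness is lost as soon as the loss takes a worst case, over input perturbations in adversarial training or over competing labels in structured prediction. Self-boundedness survives this operation, but the two explanations do not. Uniform convergence fails for general convex losses (Feldman, 2016). Non-smooth GD is unstable (Bassily et al., 2020) and can overfit (Amir, Koren and Livni, 2021; Burla and Livni, 2026). Accordingly, stability bounds for adversarial training contain an additive term that does not decrease with $n$ (Xing et al., 2021; Xiao et al., 2022). Even under realizability, the non-smooth bounds of Lei and Ying (2020) give only the rate $n^{-1/2}$. A single pass of SGD avoids these difficulties through online-to-batch conversion, but this says nothing about methods that keep training on their sample.

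Does GD still generalize on such objectives? We show that it does, because self-boundedness turns the additive cost of instability into a multiplicative one. For convex, Lipschitz, self-bounded losses we prove

$$
\mathbb E[\text{test loss of }w_T]\;\le\; e^{15\sqrt{\eta V}}\,\frac{\Lambda}{\eta T}+\frac{2\Lambda}{n}. \tag{1}
$$

Here $\Lambda$ and $V$ bound the areas under the training curve of the gradient flow and under its square. With margin $\gamma$ and an exponential tail, $\Lambda=\widetilde O(\gamma^{-2})$, and $V=O(\gamma^{-2})$ uniformly in $T$. At $\eta=\gamma^2$, non-smoothness therefore costs only a constant factor. We also prove that the exponential factor in (1) is necessary.

| Loss | Tail | Bound on $\gamma^2\Lambda$ | Sufficient step size |
|---|---|---|---|
| Logistic, exponential | $e^{-y}$ | $\log^2\tau$ | $\gamma^2$ |
| Sub-exponential | $e^{-y^\alpha}$, $\alpha<1$ | $\log^{2/\alpha}\tau$ | $\gamma^2$ |
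| Polynomial | $y^{-\alpha}$, $\alpha>2$ | $\tau^{2/(2+\alpha)}$ | $\gamma^2$ |
| Polynomial | $y^{-\alpha}$, $\alpha<2$ | $\tau^{2/(2+\alpha)}$ | $\gamma^2\tau^{-(2-\alpha)/(2+\alpha)}$ |

*Table 1. Adversarial training by GD with arbitrary perturbation sets, where $\tau=\gamma^2\eta T\ge2$. At the listed step sizes the test loss is $O(\Lambda/\eta T+\Lambda/n)$. Constants depending on $\alpha$ are omitted. The exponential loss is clipped at test time.*

### 1.1 Summary of contributions

- We remove smoothness from the generalization theory of self-bounded objectives (Theorems 5 and 6). The bounds hold for the last iterate of GD and SGD, and for any choice of subgradients. For GD with small steps, no Lipschitz condition is needed to bound the clipped loss.
- We characterize the worst-case risk of logistic adversarial training by GD, up to logarithmic factors and the constant in the exponent (Theorems 8 and 10). It is
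$$\min\Big\{1,\ \frac{e^{\Theta(\sqrt\eta/\gamma)}}{\gamma^2\eta T}+\frac1{\gamma^2n}\Big\}.$$
The threshold $\eta\approx\gamma^2$ also governs multi-pass SGD (Theorem 12).
- We show that $\widetilde\Theta(\gamma^{-4})$ steps of GD are necessary and sufficient for robust generalization under the best step-size schedule (Theorems 8 and 11).
- We obtain robust test error $O(1/\gamma^2n)$ for adversarially trained two-layer ReLU networks with robust tangent margin $\gamma$. The required width is polylogarithmic in $n$, and the attack may be approximate (Corollary 9).

### 1.2 Discussion and some implications

***On stability.*** In Theorem 10, the on-average model stability of GD is $\Omega(\sqrt\eta/\gamma)$ for every $n$. A bound that adds this quantity to the training loss gives the fast rate only for $\eta=\widetilde O(1/\gamma^2n^2)$, and then needs about $\gamma^2n^3$ steps. Our proofs instead compare the algorithm with the subgradient *flow*, which is stable without smoothness. The algorithm stays within a constant distance of the flow, and a constant displacement changes a self-bounded loss by a constant factor.

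***On implicit bias.*** Adversarial training on separable data is known to produce large margins (Charles et al., 2019; Feng and Paudice, 2026). For general perturbation sets, a large margin does not imply generalization. The overfitting iterates in Theorem 10 attain a $1-\eta/4$ fraction of the maximal robust margin, and their test error is at least $1/2$ for arbitrarily large $n$.

***On early stopping and warm-up.*** The damage in our lower bound is done in the first steps, while the loss is large, and is repaired only by very long training. Early stopping does not prevent it. A warm-up does: the schedule of Theorem 8 starts below $\gamma^2$ and then grows geometrically.

***On the techniques.*** Several ingredients are borrowed.

- Lemma 1 is the continuous-time form of the stability argument of Schliserman and Koren (2022).
- Lemma 2 is a classical type of estimate for monotone evolution equations (see Peypouquet and Sorin, 2010). Amir, Livni and Srebro (2022) used a reference trajectory to analyze generalized linear models.
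- Comparing with an earlier iterate is a device from last-iterate analysis (Shamir and Zhang, 2013).
- Lemma 7 is in the spirit of leave-one-out bounds for kernel machines (Jaakkola and Haussler, 1999).
- The lower bounds adapt the memorize-then-drift mechanism of Amir, Koren and Livni (2021), Amir, Carmon, Koren and Livni (2021), Schliserman, Sherman and Koren (2025), and Vansover-Hager et al. (2025).

The new elements are the multiplicative transfer from the flow, a logarithm-free bound on the squared losses of the subgradient method (Theorem 3), and the resulting matching bounds.

***On scope.*** The upper bounds are in expectation. The lower bounds use specially designed perturbation sets, a fixed tie-breaking rule, and dimension linear in $n$. They make no claim about norm balls. The network result concerns the regime near initialization.

## 2 Non-smooth stochastic convex optimization

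Let $f:\mathbb R^d\times\mathcal Z\to(0,\infty)$ be convex in its first argument. Let $S=(z_1,\dots,z_n)$ be drawn i.i.d. from $\mathcal D$, and put $\widehat F(w)=\frac1n\sum_if(w,z_i)$. All maps are assumed measurable, and $c,C$ denote positive universal constants. We study methods of the form

$$w_0=0,\qquad w_{t+1}=w_t-\eta_tg_t,$$

and write $s_t=\sum_{k<t}\eta_k$. In GD, $g_t$ is any element of $\partial\widehat F(w_t)$. In SGD, it is a subgradient of $f(\cdot,z_{i_t})$ at $w_t$, where the indices $i_t$ are independent and uniform on $[n]$.

### 2.1 Self-boundedness and realizability

**Assumption 1.** For all $w,z$ and $\xi\in\partial f(w,z)$, we have $\|\xi\|\le f(w,z)$. Also $f(0,z)\le1$.

This assumption is in force throughout Sections 3 and 4. Its constants, and the Lipschitz constant when there is one, are normalized by rescaling $w$ and $f$. The gradient condition says that $\log f$ is 1-Lipschitz:

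$$f(w',z)\le e^{\|w'-w\|}f(w,z). \tag{2}$$

The same inequality then holds for $\widehat F$. Realizability enters through the quantities

$$
\Lambda(s)=\inf_v\Big\{\tfrac12\|v\|^2+s\sup_zf(v,z)\Big\},\qquad
\varepsilon(s)=\min\Big\{1,\frac{\Lambda(s)}s\Big\},\qquad
V(s)=\int_0^s\varepsilon(s')^2\,ds',
$$

with $\varepsilon(0)=1$. The function $\varepsilon$ is nonincreasing. If some point of norm at most $\rho(\epsilon)$ has loss at most $\epsilon$ on every example, as Schliserman and Koren (2022) assume, then $\Lambda(s)\le\rho(\epsilon)^2/2+s\epsilon$.

Those authors also allow $\|\xi\|\le c_0f^{1-\delta}$, and apply this with $\delta=O(1/\log T)$. That case reduces to ours. The function $f+1/T$ has the same subgradients as $f$, and its logarithm is $c_0T^\delta$-Lipschitz.

We measure test performance by $\Psi(w)=\mathbb E_z\psi(w,z)$, where $\psi$ is any function that is 1-Lipschitz in $w$ and satisfies $0\le\psi\le f$. If $f$ is 1-Lipschitz, one may take $\psi=f$. By (2), one may always take the clipped loss $\psi=\min\{1,f\}$.

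### 2.2 Example: robust classification with margin

Associate with each example a nonempty compact subset $U(z)$ of the unit ball. We say that the problem has *robust margin* $\gamma$ if some unit vector $w^*$ satisfies $w^*\cdot u\ge\gamma$ for all $z$ and all $u\in U(z)$. Define

$$m(w,z)=\min_{u\in U(z)}w\cdot u,\qquad f(w,z)=\ell(m(w,z)),\qquad \operatorname{err}(w)=\Pr_z[m(w,z)\le0].$$

In adversarial training, $z=(x,y)$ and $U(z)=\{yx':x'\in\mathcal P(x)\}$ for a perturbation set $\mathcal P(x)$. In structured prediction, $U(z)$ consists of the feature differences between the correct label and the incorrect ones.

Let $\ell$ be convex, decreasing and differentiable. The subgradients of $f$ are the vectors $\ell'(m)u$, with $u$ in the convex hull of the minimizers. An *attack* is a rule that selects a minimizer given $(w,z)$. Assumption 1 holds whenever $|\ell'|\le\ell$ and $\ell(0)\le1$.

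For the logistic loss $\ell(y)=\log(1+e^{-y})$, the function $f$ is also 1-Lipschitz. The comparator $v=\gamma^{-1}\log(1+\gamma^2s)\,w^*$ has loss at most $1/(1+\gamma^2s)$, so

$$\gamma^2\Lambda(s)\le1+\tfrac12\log^2(1+\gamma^2s),\qquad V(\infty)\le C/\gamma^2. \tag{3}$$

## 3 Tracking bounds for self-bounded objectives

### 3.1 Preliminary: stability of the subgradient flow

We use the following standard fact (Brezis, 1973, Chapter III). For convex $H:\mathbb R^d\to\mathbb R$, there is a unique Lipschitz curve $\omega:[0,\infty)\to\mathbb R^d$ with $\omega(0)=0$ and $-\dot\omega(s)\in\partial H(\omega(s))$ almost everywhere. Moreover, $H(\omega(s))$ is nonincreasing.

Let $\omega$ be the flow of $\widehat F$. Convexity gives, for every $v$,

$$\tfrac12\tfrac{d}{ds}\|\omega(s)-v\|^2\le\widehat F(v)-\widehat F(\omega(s)). \tag{4}$$

Integrating, and using monotonicity of the loss, we get

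$$\int_0^s\widehat F(\omega(s'))\,ds'\le\Lambda(s),\qquad \widehat F(\omega(s))\le\varepsilon(s). \tag{5}$$

In particular, the flow has speed at most 1. Let $G(w,z)$ be the largest norm of an element of $\partial f(w,z)$, and define

$$A(s)=\int_0^s\frac1n\sum_iG(\omega(s'),z_i)\,ds'.$$

By Assumption 1 and (5), $A(s)\le\Lambda(s)$.

**Lemma 1.** *Suppose that $\chi(w,z)$ is $(1/\theta)$-Lipschitz in $w$ and that $0\le\chi\le bf$. For a fresh example $z$,*

$$\mathbb E\,\chi(\omega(s),z)\le b\,\varepsilon(s)+\frac{2\,\mathbb EA(s)}{\theta n}.$$

*Proof.* Let $\omega^i$ be the flow of $\widehat F_i=\frac1n\sum_{j\ne i}f(\cdot,z_j)$. At almost every time, $-\dot\omega=\zeta+\xi/n$ with $\zeta\in\partial\widehat F_i(\omega)$ and $\xi\in\partial f(\omega,z_i)$. Monotonicity of $\partial\widehat F_i$ gives

$$\tfrac12\tfrac d{ds}\|\omega-\omega^i\|^2\le\tfrac1nG(\omega,z_i)\,\|\omega-\omega^i\|.$$

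Hence $\sum_i\|\omega(s)-\omega^i(s)\|\le A(s)$. Since $\omega^i$ is independent of $z_i$, we have $\mathbb E\chi(\omega^i(s),z)=\mathbb E\chi(\omega^i(s),z_i)$. Two uses of the Lipschitz property yield

$$\mathbb E\chi(\omega(s),z)\le\mathbb E\chi(\omega(s),z_i)+\tfrac2\theta\,\mathbb E\|\omega(s)-\omega^i(s)\|.$$

Average over $i$ and apply (5). ∎

### 3.2 Gradient descent

Write $\omega_t=\omega(s_t)$ and $D_t=\|w_t-\omega_t\|$.

**Lemma 2.** *For arbitrary vectors $g_t$,*

$$D_{t+1}^2\le D_t^2+\eta_t^2\|g_t\|^2+2\eta_t\big[\widehat F(w_t)+g_t\cdot(\omega_{t+1}-w_t)-\widehat F(\omega_{t+1})\big].$$

*In particular, GD satisfies $D_T^2\le\sum_{t<T}\eta_t^2\widehat F(w_t)^2$.*

*Proof.* Integrate (4) over $[s_t,s_{t+1}]$ with $v=w_t$ to obtain

$$\|\omega_{t+1}-w_t\|^2\le D_t^2+2\eta_t\big(\widehat F(w_t)-\widehat F(\omega_{t+1})\big).$$

Now expand $D_{t+1}^2=\|\omega_{t+1}-w_t+\eta_tg_t\|^2$. For GD, the bracket is nonpositive and $\|g_t\|\le\widehat F(w_t)$. ∎

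It remains to bound the squared losses of GD. Without smoothness these losses need not decrease, and the usual regret bound controls only their sum. Part (ii) below handles this by examining the excursions of the loss above every level.

**Theorem 3.** *The iterates of GD satisfy the following.*

*(i) If $\sum_{t<T}\eta_t^2\varepsilon(s_t)^2\le e^{-2}$, then $D_T\le1$.*

*(ii) If $f$ is 1-Lipschitz and $\eta_t=\eta\le1/2$, then $D_T\le15\sqrt{\eta V(\eta T)}$.*

*Proof.* (i) Let $t<T$, and suppose that $D_k\le1$ for all $k\le t$. By (2) and (5), $\widehat F(w_k)\le e\,\varepsilon(s_k)$ for these $k$. Lemma 2 then gives $D_{t+1}\le1$.

(ii) For $0\le t<T$, put $F_t=\widehat F(w_t)$ and $\mu_t=\min_{k\le t}F_k$. Since $\|g_t\|\le\min\{1,F_t\}$, we have $\|g_t\|^2\le F_t$. Expanding squared distances and using convexity, for all $a\le b$ and all $v$,

$$2\eta\sum_{t=a}^b\big(F_t-\widehat F(v)\big)\le\|w_a-v\|^2+\eta^2\sum_{t=a}^bF_t. \tag{6}$$

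Taking $a=0$, $b=t$ and optimizing over $v$ gives $\frac32\eta(t+1)\mu_t\le2\Lambda(\eta(t+1))$. As $\mu_t\le1$,

$$\mu_t\le\tfrac43\,\varepsilon(\eta(t+1)). \tag{7}$$

Fix $\lambda>0$, and call $t$ *active* if $\mu_t\le\lambda<F_t$. The index 0 is never active. Let $\{a+1,\dots,b\}$ be a maximal run of active indices. Then $\mu_a\le\lambda$ and $a$ is inactive, so $F_a\le\lambda$. Applying (6) with $v=w_a$,

$$\sum_{t=a+1}^b(F_t-\lambda)\le\frac\eta2\sum_{t=a}^bF_t.$$

Every $t\in[a,b]$ satisfies $\lambda<e^\eta F_t$. For $t=a$, this follows from $\lambda<F_{a+1}\le e^\eta F_a$. The intervals $[a,b]$ of different runs are disjoint, so

$$\sum_{t<T}(F_t-\lambda)\,\mathbf 1\{\mu_t\le\lambda<F_t\}\le\frac\eta2\sum_{t<T}F_t\,\mathbf 1\{\lambda<e^\eta F_t\}.$$

Integrating over $\lambda\in(0,\infty)$ gives

$$\sum_{t<T}(F_t-\mu_t)^2\le\eta e^\eta\sum_{t<T}F_t^2.$$

Since $\sqrt{\eta e^\eta}\le10/11$, the triangle inequality yields $(\sum F_t^2)^{1/2}\le11(\sum\mu_t^2)^{1/2}$. By (7) and monotonicity of $\varepsilon$, we have $\eta\sum\mu_t^2\le\frac{16}9V(\eta T)$. Lemma 2 finishes the proof, because $11\cdot\frac43<15$. ∎

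### 3.3 Stochastic and inexact gradients

Let $\mathbb E_t$ denote expectation given the sample and the history before step $t$. Call $g_t$ *$\kappa$-accurate* if $\|g_t\|\le2$, $\mathbb E_t\|g_t\|^2\le2\widehat F(w_t)$, and

$$\widehat F(v)\ge(1-\kappa)\widehat F(w_t)+\mathbb E_t[g_t]\cdot(v-w_t)\qquad\text{whenever }\|v-w_t\|\le2.$$

For 1-Lipschitz $f$, the directions of GD and SGD are 0-accurate. In general, the errors may depend on the entire sample.

**Theorem 4.** *Let $\eta_t=\eta$ and $B=1+\Lambda(\eta T)$, and suppose that*

$$\kappa\le\frac1{24B},\qquad \eta\le\frac1{2400\,B\log(3nT)}. \tag{8}$$

*If $g_t$ is $\kappa$-accurate whenever $D_t\le1$, then for every sample, $\Pr[\max_{t\le T}D_t>1]\le1/(3nT)$.*

The proof adds a martingale bound to the induction of Theorem 3(i). It appears in Appendix A.

## 4 Generalization loss bounds

### 4.1 Gradient descent

**Theorem 5.** *Let $f$ be convex and satisfy Assumption 1. Run GD with step sizes fixed in advance.*

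*(i) If $\sum_{t<T}\eta_t^2\varepsilon(s_t)^2\le e^{-2}$, then*

$$\mathbb E\Psi(w_T)\le e\,\frac{\Lambda(s_T)}{s_T}+\frac{2\Lambda(s_T)}n.$$

*For a constant step size, the condition holds if $\eta^2+\eta V(\eta T)\le e^{-2}$.*

*(ii) If $f$ is 1-Lipschitz, then for every constant step size $\eta\le1/2$,*

$$\mathbb E\Psi(w_T)\le e^{15\sqrt{\eta V(\eta T)}}\,\frac{\Lambda(\eta T)}{\eta T}+\frac{2\Lambda(\eta T)}n.$$

*Proof.* Theorem 3 provides a number $r$, independent of the sample, with $D_T\le r$. Define

$$\chi(w,z)=\sup_{\|v\|\le r}\psi(w+v,z).$$

This function is 1-Lipschitz in $w$, and $\chi\le e^rf$ by (2). Moreover, $\psi(w_T,z)\le\chi(\omega(s_T),z)$ for every $z$. Apply Lemma 1 with $\theta=1$, $b=e^r$ and $A\le\Lambda$. The condition for constant step sizes follows from monotonicity of $\varepsilon$. ∎

### 4.2 Stochastic gradient descent

**Theorem 6.** *Suppose that every $g_t$ is $\kappa$-accurate and that (8) holds. Then*

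$$\mathbb E\Psi(w_T)\le e\,\frac{\Lambda(\eta T)}{\eta T}+\frac{2\Lambda(\eta T)+1}n.$$

*Proof.* On the event $D_T\le1$, argue as in Theorem 5 with $r=1$. The complementary event has probability at most $1/(3nT)$. On it, $\psi(w_T,z)\le1+\|w_T\|\le3T$. ∎

## 5 Applications to robust classification

Throughout this section, the robust margin is $\gamma$ and $N=\gamma^2n\ge2$.

### 5.1 Logistic loss

Define the risk $L(w)=\mathbb E_z\min\{1,e^{-m(w,z)}\}$. It dominates $\operatorname{err}(w)$ and is within a factor 2 of the clipped logistic test loss.

The bound of Theorem 5 grows logarithmically with $T$. In classification this growth can be removed, because the margins grow as well.

**Lemma 7.** *Let $r\ge0$ and $\tau=\gamma^2s\ge2$. For the logistic loss,*

$$\mathbb E\min\{1,e^{r-m(\omega(s),z)}\}\le C\Big(\frac{e^{5r}\log^2\tau}\tau+\frac{\log N}N\Big).$$

*If $\tau\ge\max\{N^4,e^{5r}\}$, the left side is at most $C/N$.*

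*Proof.* Integrating (4) with the comparator used in (3) gives $\|\omega(s)-v\|^2\le\|v\|^2+2/\gamma^2$. Thus

$$\|\omega(s)\|\le\big(2+2\log(1+\tau)\big)/\gamma. \tag{9}$$

Each subgradient $\xi$ of $f$ satisfies $\|\xi\|\le|\ell'(m)|$ and $-w^*\cdot\xi\ge\gamma|\ell'(m)|$. It follows that

$$A(s)\le w^*\cdot\omega(s)/\gamma\le C\gamma^{-2}\log\tau.$$

If $\tau<e^{5r}$, the first claim is trivial. If $\tau\le N^4$, it follows from (3) and Lemma 1, applied to the 1-Lipschitz function $\min\{1,e^{r-m}\}\le2e^rf$.

Now suppose that $\tau\ge\max\{N^4,e^{5r}\}$, and put $\theta=\frac14\log\tau$. Let $\chi$ equal 1 for $m\le r+\theta$, equal 0 for $m\ge r+2\theta$, and be linear in $m$ in between. Then $\chi$ is $(1/\theta)$-Lipschitz, $\chi\le2e^{r+2\theta}f$, and $\min\{1,e^{r-m}\}\le e^{-\theta}+\chi$. By Lemma 1, the expectation is at most

$$\tau^{-1/4}+C\tau^{-3/10}\log^2\tau+C/N=O(1/N).\qquad∎$$

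**Theorem 8.** *For the logistic loss and arbitrary sets $U(z)$, the following hold. In (i) and (ii), $\tau=\gamma^2\eta T\ge2$.*

*(i) GD with $\eta\le1/2$ satisfies*

$$\mathbb EL(w_T)\le C\Big(\frac{e^{C\sqrt\eta/\gamma}\log^2\tau}{\tau}+\frac{\log N}N\Big).$$

*Moreover, $\mathbb EL(w_T)\le C/N$ whenever $\tau\ge\max\{N^4,e^{C\sqrt\eta/\gamma}\}$.*

*(ii) SGD with $\eta\le c\gamma^2/(\log^2\tau\,\log(3nT))$ satisfies*

$$\mathbb EL(w_T)\le C\Big(\frac{\log^2\tau}\tau+\frac{\log N}N\Big).$$

*Moreover, $\mathbb EL(w_T)\le C/N$ if $\tau\ge N^4$.*

*(iii) GD with suitable geometrically increasing step sizes attains $\mathbb EL(w_T)\le C/N$ after $T=O(\gamma^{-4}\log^6N)$ steps.*

*Proof.* If $D_T\le r$, then $m(w_T,z)\ge m(\omega_T,z)-r$, so Lemma 7 applies.

For (i), Theorem 3(ii) and (3) give $r=O(\sqrt\eta/\gamma)$. For (ii), Theorem 4 gives $r=1$ outside an event of probability at most $1/n\le1/N$. When $r=1$ and $\tau\ge N^4$, the requirement $\tau\ge e^5$ can fail only for bounded $N$, where the claim is trivial.

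For (iii), take $\eta_t=\nu\gamma^{-2}(1+\nu)^t$ with $\nu=c\gamma^4/\log^5N$. Then $1+\gamma^2s_t=(1+\nu)^t$. Stop at the first $T$ with $\gamma^2s_T\ge N^4$, so that $T=O(\nu^{-1}\log N)$. By (3), every $t<T$ satisfies $\eta_t\varepsilon(s_t)=O(\nu\gamma^{-2}\log^2N)$. Hence

$$\sum_{t<T}\eta_t^2\varepsilon(s_t)^2=O(\nu\gamma^{-4}\log^5N)\le e^{-2}$$

for small $c$, and Theorem 3(i) gives $r=1$. ∎

For $\gamma\le1/2$, the rate $1/N$ is minimax optimal even without perturbations. Indeed, every labeling of $\lfloor\gamma^{-2}\rfloor$ orthonormal points has margin $\gamma$, so the realizable VC lower bound applies (Ehrenfeucht et al., 1989).

### 5.2 Other tails and the exponential loss

The comparator $(b/\gamma)w^*$ gives $\gamma^2\Lambda(s)\le b^2/2+\tau\ell(b)$, where $\tau=\gamma^2s$. Take $b=\log^{1/\alpha}(1+\tau)$ for the tail $e^{-y^\alpha}$, and $b=\tau^{1/(2+\alpha)}$ for the tail $y^{-\alpha}$. Integrating $\varepsilon^2$ gives $V=O(\gamma^{-2})$ in the first three rows of Table 1, and $V=O(\gamma^{-2}\tau^{(2-\alpha)/(2+\alpha)})$ in the last. Theorem 5(i) then yields the table.

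This includes $\ell(y)=e^{-y}$, which is neither smooth nor Lipschitz. Schliserman and Koren (2022) proved a stability bound for this loss but derived no generalization bound from it. Clipping the test loss supplies that step.

### 5.3 ReLU networks

Let $h(w,x)$ be a model, where $w$ is the displacement from a fixed initialization, and let $\phi(x)$ be features of norm at most 1. Call $h$ *$(R,\kappa)$-linear* if, for all inputs $x$ and all $\|w\|\le R$,

$$|h(w,x)-w\cdot\phi(x)|\le\kappa,\qquad\|\nabla h(w,x)-\phi(x)\|\le\kappa.$$

Adversarial training uses the per-example direction $\ell'(yh(w,x'))\,y\nabla h(w,x')$, where $\ell$ is the logistic loss. Here $x'\in\mathcal P(x)$ is any point that minimizes $yh(w,\cdot)$ to within $\kappa$.

**Corollary 9.** *Suppose that a unit vector $w^*$ satisfies $y\,w^*\cdot\phi(x')\ge\gamma$ for all examples $(x,y)$ and all $x'\in\mathcal P(x)$. Let $\eta$ and $\tau$ be as in Theorem 8(ii). Let $h$ be $(R,\kappa)$-linear with*

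$$R=1+\big(2+2\log(1+\tau)\big)/\gamma,\qquad\kappa=c\gamma^2/\log^2\tau.$$

*Then, for full-batch or stochastic adversarial training, the expected robust error of $h(w_T,\cdot)$ satisfies the bounds of Theorem 8(ii).*

*With probability at least $1-\delta$, a symmetrically initialized two-layer ReLU network on the unit sphere of $\mathbb R^d$ is $(R,\kappa)$-linear with respect to its tangent features, once its width exceeds $(d+\log\frac1\delta)\operatorname{poly}(\gamma^{-1},\log\tau)$.*

The network is defined, and the corollary proved, in Appendix B. At $\tau=N^4$ the robust error is $O(1/\gamma^2n)$, with no further dependence on the dimension, the width or the perturbation sets.

For comparison, the stability analysis of Taheri and Thrampoulidis (2024) needs smooth activations. The fast ReLU rates of Li et al. (2025) cover deep networks but no adversary. Li and Telgarsky (2023) allow general perturbation sets and non-separable data, with a generalization term of order $n^{-1/2}$ that grows with the dimension and the width.

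## 6 Lower bounds

Let $\gamma\le1/4$ and $n\ge2$. Each instance below has robust margin $\gamma$ and an exact deterministic attack that sees only $(w,z)$.

**Theorem 10.** *For every $\eta\le1/2$, there is an instance in dimension $O(n/\gamma^2\eta)$ on which logistic GD satisfies the following whenever $\tau=\gamma^2\eta T\ge1$.*

*(i) For every sample, $w_T$ has zero robust training error and $\widehat F(w_T)\le1/(2\tau)$. Its normalized robust margin on the sample is at least $1-\eta/4$ times the maximum possible.*

*(ii) For every sample,*

$$L(w_T)\ge\frac12\min\Big\{1,\frac{e^{\sqrt\eta/(128\gamma)}}{9\tau}\Big\},$$

*and $\operatorname{err}(w_T)\ge1/2$ if $9\tau\le e^{\sqrt\eta/(128\gamma)}$.*

*(iii) If $w_T^i$ is the output of GD on $\widehat F_i$, then $\mathbb E\,\frac1n\sum_i\|w_T-w_T^i\|\ge\sqrt\eta/(256\gamma)$.*

**Theorem 11.** *For every $1\le T\le\gamma^{-4}/4096$, there is an instance in dimension $O(nT)$ with the following property. Let $\ell'<0$ everywhere, and let $g_k$ be the full-batch gradient at $w_k$ given by the attack. Suppose that*

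$$w_t=-\sum_{k<t}\lambda_{t,k}\,g_k,\qquad\lambda_{t,k}\ge0,\quad\lambda_{t,0}>0,$$

*where the coefficients may depend on the sample. Then $\operatorname{err}(w_T)\ge1/2$ for every sample.*

This covers GD with any positive step sizes, adaptive or not, with or without heavy-ball momentum.

**Theorem 12.** *For every $n\ge500$ and $\eta\le1/2$, there is an instance on which logistic SGD has $\mathbb E\operatorname{err}(w_T)\ge1/12$ whenever*

$$2n/(\gamma^2\eta)\le T\le e^{\sqrt\eta/(400\gamma)}.$$

We prove the first two theorems here and the third in Appendix C.

### 6.1 The construction

The first step of GD records the sample. Later steps drift, in mutually orthogonal blocks, in a direction that exposes a set of unseen examples to attack.

Let $J$ range over the $n$-subsets of $[2n]$, in lexicographic order. Choose unit vectors $\varphi_J\in\mathbb R^{12n}$ with $|\varphi_J\cdot\varphi_{J'}|\le1/2$ for $J\ne J'$. They can be chosen greedily among normalized sign vectors. By Hoeffding's inequality, each choice excludes a fraction at most $2e^{-3n/2}$ of the candidates, and $2\binom{2n}ne^{-3n/2}<1$.

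Set $p_J=(\varphi_J,1)/\sqrt2$ and $q_J=(\varphi_J,-\frac12)/\sqrt2$. These vectors have norm at most 1, and

$$p_J\cdot p_{J'}>0\ \text{ for all }J,J',\qquad q_J\cdot p_J=\tfrac14,\qquad q_J\cdot p_{J'}\le0\ \text{ for }J\ne J'. \tag{10}$$

The space has two coordinates $e_0,e_*$ and $K$ blocks. Each block has a *memory part* $\mathbb R^{2n}$ and a *drift part* $\mathbb R^{12n+1}$. Write $[v,v']_k$ for the vector that equals $(v,v')$ in block $k$ and is zero elsewhere.

Fix $\beta\in\{0,2\gamma\}$, and let $z$ be uniform on $[2n]$. The set $U(z)$ consists of:

1. the *clean point* $x_z=\beta e_0+\frac12e_*+\frac1{2\sqrt K}\sum_k[\mathbf 1_{\{z\}},0]_k$;
2. the *drift points* $u_{k,J}=2\gamma e_0+\frac12[\mathbf 1_J/\sqrt n,\;p_J]_k$, for all $k$ and $J$;
3. the *neutral point* $2\gamma e_0$;
4. the *harmful points* $2\gamma e_0-\frac12\sum_kb_k[0,q_J]_k$, for all $J\ni z$ and all $b\ge0$ with $\|b\|\le1$.

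All these points lie in the unit ball, and $w^*=(e_0+e_*)/\sqrt2$ has margin at least $\gamma$ on them. The attack breaks ties in the listed order. Among drift points it prefers the smallest $k$, and then the first $J$.

**Lemma 13.** *Let $Z\subset[2n]$ have at most $n$ elements, and let $J^*$ be the first set disjoint from $Z$. Suppose that*

$$w=a_*e_0+\sum_{z\in Z}\alpha_zx_z+\sum_{k=1}^Ka_ku_{k,J^*},\qquad\alpha_z>0,\quad a_k\ge0.$$

*Put $\bar m=2\gamma\,w\cdot e_0$ and $a=(a_1,\dots,a_K)$.*

*(a) For $z\in Z$, the attack returns $x_z$ if $w\cdot x_z\le\bar m$. Otherwise $m(w,z)=\bar m$, and the attack returns $u_{k,J^*}$ for the least $k$ with $a_k=0$, or the neutral point if there is no such $k$.*

*(b) For $z\in J^*$, we have $m(w,z)\le\bar m-\|a\|/16$.*

*Proof.* The memory parts of $w$ are nonnegative, and in a block with $a_k=0$ their support is exactly $Z$. The drift part of block $k$ is $\frac12a_kp_{J^*}$. By (10), $w\cdot u_{k,J}\ge\bar m$, with equality exactly when $a_k=0$ and $J\cap Z=\emptyset$.

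A harmful point has inner product $\bar m-\frac14(a\cdot b)(q_J\cdot p_{J^*})$ with $w$. If $z\in Z$, then every $J\ni z$ differs from $J^*$, so this value is at least $\bar m$. This proves (a). For (b), take $J=J^*$ and $b=a/\|a\|$, or $b=0$ if $a=0$. ∎

### 6.2 Constant step sizes

*Proof of Theorem 10.* Take $\beta=2\gamma$ and $K=\lfloor1/(2\gamma^2\eta)\rfloor\ge1/(4\gamma^2\eta)$. Let $Z$ be the set of sampled examples, and put

$$m_t=2\gamma\,w_t\cdot e_0,\qquad a_t=\eta/(1+e^{m_t}).$$

At step 0, the attack returns the clean points. From then on, $w_t\cdot x_z\ge m_t+a_0/4>m_t$. By Lemma 13 and induction, every training example has margin $m_t$. The attack returns $u_{t,J^*}$ for $1\le t\le K$, and the neutral point afterwards. Therefore $m_0=0$ and $m_{t+1}=m_t+4\gamma^2a_t$.

Using $1+u\le e^u\le1+2u$ on $[0,1]$, we get $2\gamma^2\eta\le e^{m_{t+1}}-e^{m_t}\le8\gamma^2\eta$. Hence

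$$1+2\tau\le e^{m_T}\le9\tau. \tag{11}$$

For $t\le K$ we have $m_t\le2\gamma^2\eta K\le1$, so $\eta/4\le a_t\le\eta/2$. Since $T>K$, all blocks have been used by time $T$, and

$$\|a\|\ge\eta\sqrt K/4\ge\sqrt\eta/(8\gamma). \tag{12}$$

(i) By (11), $m_T\ge1$ and $\widehat F(w_T)=\ell(m_T)\le1/(2\tau)$. The component of $w_T$ orthogonal to $e_0$ is a sum of $K+1$ mutually orthogonal vectors, each of squared norm at most $\eta^2/8$. Thus

$$\|w_T\|^2\le\frac{m_T^2}{4\gamma^2}+\frac{\eta}{8\gamma^2},\qquad\text{so}\qquad\frac{m_T}{\|w_T\|}\ge2\gamma\Big(1-\frac\eta4\Big).$$

Because of the neutral point, no unit vector has robust margin above $2\gamma$.

(ii) By Lemma 13(b), (11) and (12), every $z\in J^*$ satisfies

$$m(w_T,z)\le\log(9\tau)-\frac{\sqrt\eta}{128\gamma}.$$

The set $J^*$ has probability $1/2$, which gives both claims.

(iii) With probability $\frac12(1-\frac1{2n})^{n-1}\ge\frac14$, the value $z_i$ is at most $n$ and occurs only once in $S$. In that case, the first set disjoint from $Z\setminus\{z_i\}$ contains $z_i$, so it differs from $J^*$. The run on $\widehat F_i$ has the form of Lemma 13 with that set in place of $J^*$.

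The vector $v=\sum_k(a_k/\|a\|)[0,q_{J^*}]_k$ has norm at most 1. By (10), $v\cdot w_T=\|a\|/8$ and $v\cdot w_T^i\le0$. Now apply (12). ∎

### 6.3 Arbitrary step sizes

*Proof of Theorem 11.* Take $\beta=0$ and $K=T$. The vector $-g_0$ is a strictly positive combination of the sampled clean points.

By induction, every $w_t$ with $1\le t\le T$ has the form of Lemma 13, with $a_*=0$ and at most $t-1$ nonzero coefficients $a_k$. Indeed, an unused block always exists, so $-g_t$ is a nonnegative combination of sampled clean points and one point $u_{k,J^*}$.

At time $T$,

$$\bar m=4\gamma^2\sum_ka_k\le4\gamma^2\sqrt T\,\|a\|\le\|a\|/16.$$

By Lemma 13(b), $m(w_T,z)\le0$ for every $z\in J^*$. ∎

## Appendix A. Proofs of Section 3

*Proof of Theorem 4.* Fix the sample. Let $T'$ be the minimum of $T$ and the first $t$ with $D_t>1$. By (2), (5) and monotonicity of the loss along the flow,

$$\eta\sum_{t<T'}\widehat F(w_t)\le e\eta\sum_{t<T}\widehat F(\omega_t)\le e\big(\eta+\Lambda(\eta T)\big)\le3B. \tag{13}$$

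For $t<T'$, put $X_t=\eta^2\|g_t\|^2+2\eta\,g_t\cdot(\omega_{t+1}-w_t)$. For $t\ge T'$, put $X_t=0$.

For $t<T'$ we have $\|\omega_{t+1}-w_t\|\le1+\eta\le2$, so $|X_t|\le5\eta\|g_t\|\le10\eta$. By accuracy and (13),

$$\sum_t\mathbb E_tX_t^2\le150\,\eta B.$$

Lemma 2 and accuracy at $v=\omega_{t+1}$ give, for $t<T'$,

$$D_{t+1}^2\le D_t^2+(X_t-\mathbb E_tX_t)+2\eta(\eta+\kappa)\widehat F(w_t).$$

By (8) and (13), the last terms sum to at most $6(\eta+\kappa)B\le1/2$. Hence $D_{T'}>1$ forces $Y:=\sum_t(X_t-\mathbb E_tX_t)>1/2$.

Set $\lambda=1/(600\eta B)$, so that $|\lambda X_t|\le1$. The inequality $e^u\le1+u+u^2$ on $[-1,1]$ gives

$$\mathbb E_t\exp\big(\lambda(X_t-\mathbb E_tX_t)-\lambda^2\mathbb E_tX_t^2\big)\le1.$$

Iterating, $\mathbb Ee^{\lambda Y}\le e^{150\lambda^2\eta B}=e^{\lambda/4}$. Markov's inequality and (8) yield

$$\Pr[Y>1/2]\le e^{-\lambda/4}\le1/(3nT).\qquad∎$$

## Appendix B. Proofs of Section 5

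*Proof of Corollary 9.* Let $U(z)$ be the closure of $\{y\phi(x'):x'\in\mathcal P(x)\}$. Let $m$, $f$ and $\omega$ refer to the resulting convex problem. We show that the model's updates are accurate directions for that problem. We may assume $\kappa\le1/10$.

Fix $\|w\|\le R$ and an example $z$. Let $x'$ be the point chosen by the attack and $g$ the resulting direction. Write $u=y\phi(x')$ and $m=m(w,z)$. Then

$$|yh(w,x')-m|\le2\kappa,\qquad0\le w\cdot u-m\le3\kappa.$$

Since $\log|\ell'|$ is 1-Lipschitz,

$$\|g-\ell'(m)u\|\le\big(e^{2\kappa}(1+\kappa)-1\big)|\ell'(m)|\le4\kappa|\ell'(m)|.$$

As $|\ell'|\le\min\{1,\ell\}$, it follows that $\|g\|\le2$ and $\|g\|^2\le2f(w,z)$. For $\|v-w\|\le2$, convexity of $\ell$ gives

$$f(v,z)\ge\ell(v\cdot u)\ge\ell(m)+\ell'(m)(v\cdot u-m)\ge(1-11\kappa)f(w,z)+g\cdot(v-w).$$

Averaging over the sample, or over the sampled index, shows that $g_t$ is $11\kappa$-accurate whenever $\|w_t\|\le R$. By (9), this holds whenever $D_t\le1$.

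For small $c$, (3) implies (8). Theorem 4 therefore gives $D_T\le1$ except with probability at most $1/n$. When $D_T\le1$, a robust error of the model at $z$ implies $m(\omega_T,z)\le1+\kappa\le2$. Lemma 7 with $r=2$ proves the first claim.

For the second claim we use the usual count of activation changes (as in Ji and Telgarsky, 2020). The network of even width $M$ is

$$h(w,x)=\frac1{\sqrt M}\sum_{j=1}^M\sigma_j\max\{0,(\theta_j+w^{(j)})\cdot x\}.$$

The vectors $\theta_1,\dots,\theta_{M/2}$ are independent standard Gaussians. Symmetry means that $\theta_{j+M/2}=\theta_j$ and $\sigma_{j+M/2}=-\sigma_j\in\{\pm1\}$, so $h(0,\cdot)=0$. We take the derivative of the ReLU at zero to be zero, and set $\phi(x)=\nabla h(0,x)$.

Let $I$ be the set of neurons whose activation at $x$ differs between $0$ and $w$. Each $j\in I$ satisfies $|\theta_j\cdot x|\le\|w^{(j)}\|$. So, for $\|w\|\le R$ and $b>0$,

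$$|I|\le\#\{j:|\theta_j\cdot x|\le b\}+R^2/b^2.$$

The slabs $\{\theta:|\theta\cdot x|\le b\}$ have Gaussian measure at most $b$ and form a class of VC dimension $O(d)$. For a class of VC dimension $D$ and $k$ independent samples, all empirical frequencies are within $C\sqrt{(D+\log(1/\delta))/k}$ of their means with probability at least $1-\delta$. This follows from Vershynin (2018, Section 8.3) and the bounded-differences inequality.

Take $b=(R^2/M)^{1/3}$. On this event, simultaneously for all $x$ and all $\|w\|\le R$,

$$\frac{|I|}M\le\nu:=2\Big(\frac{R^2}M\Big)^{1/3}+C\sqrt{\frac{d+\log(1/\delta)}M}.$$

Only the neurons in $I$ contribute to the linearization errors. Hence

$$\|\nabla h(w,x)-\phi(x)\|\le\sqrt\nu,\qquad|h(w,x)-w\cdot\phi(x)|\le\frac1{\sqrt M}\sum_{j\in I}\|w^{(j)}\|\le R\sqrt\nu.$$

Both are at most $\kappa$ once $M\ge C\big(R^8\kappa^{-6}+(d+\log\frac1\delta)R^4\kappa^{-4}\big)$. ∎

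## Appendix C. Proofs of Section 6

*Proof of Theorem 12.* We let a rare example drive the drift, which gives SGD time to record the sample.

Use the vectors of Section 6.1 with $\beta=0$ and $K=\lfloor1/(2\gamma^2\eta)\rfloor$. A new example $\star$ has probability $1/n$, and the remaining mass is uniform on $[2n]$. The set $U(\star)$ consists of the drift points and the neutral point, with ties broken as before. For $z\in[2n]$, let

$$U(z)=\Big\{x_z-\tfrac12\sum_{k>K/2}b_k[0,q_J]_k\;:\;J\ni z,\ b\ge0,\ \|b\|\le1\Big\},$$

with ties broken in favor of $x_z$. These sets lie in the unit ball, and the same $w^*$ has margin at least $\gamma$.

Consider the following three events.

1. The sample contains $\star$ exactly once. This has probability at least $1/e$.
2. Every other index is drawn before draw number $\lfloor K/2\rfloor+1$ of $\star$. Given the first event, this fails with probability at most $n2^{-K/2}\le1/4$. Here we use $K\ge\eta/\gamma^2\ge(400\log n)^2$, which follows from the range of $T$.
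3. The example $\star$ is drawn at least $K$ times in $T$ steps. Given the first event, the waiting time has mean $nK\le T/4$, so this fails with probability at most $1/4$.

All three events hold with probability at least $1/(2e)$. Assume that they do, and let $J^*$ be the first set disjoint from the sample.

The calculation in Lemma 13 gives the following by induction. At draw number $k\le K$ of $\star$, the attack returns $u_{k,J_k}$, where $J_k$ is the first set disjoint from the examples drawn so far. In particular, $J_k=J^*$ for $k>K/2$. Consequently, at every draw of an ordinary example $z$, the attack returns $x_z$.

At its first $K$ draws, $\star$ has margin between $0$ and $2\gamma^2\eta K\le1$. So the coefficient $a_k$ of $u_{k,J_k}$ lies in $[\eta/4,\eta/2]$.

Put $\mu_t=\frac12w_t\cdot e_*$. The memory parts are nonnegative, so $w_t\cdot x_z\ge\mu_t$, and hence $\mu_{t+1}\le\mu_t+\frac\eta4e^{-\mu_t}$. It follows that $e^{\mu_T}\le1+\eta T/2\le T$.

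Fix $z\in J^*$. Only drift points have written to its memory coordinates, so

$$w_T\cdot x_z\le\mu_T+\frac{\eta\sqrt K}{8\sqrt n}.$$

Choose $J=J^*$ and the unit vector $b$ proportional to $(a_k)_{k>K/2}$. Since $n\ge500$,

$$m(w_T,z)\le\log T+\frac{\eta\sqrt K}{8\sqrt n}-\frac{\eta\sqrt{K/2}}{64}\le\log T-\frac{\eta\sqrt K}{200}\le\log T-\frac{\sqrt\eta}{400\gamma}\le0.$$

The set $J^*$ has probability $\frac12(1-\frac1n)$. The expected error is therefore at least $(1-\frac1n)/(4e)\ge1/12$. ∎
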